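# Convex Duality without Local Compactness in an Infinite Dimensional Inner Product Space, Assuming $\mathfrak c<\aleph_\omega$ or $\mathfrak d=\mathfrak c$

Claude

*Autonomous unpublished manuscript*

**Summary.** Mitter's dual criterion for strong duality asks that a recession cone be a subspace and that a dual level set be locally compact modulo this subspace. Assuming $\mathfrak c<\aleph_\omega$ or $\mathfrak d=\mathfrak c$, we construct an infinite dimensional, incomplete inner product space in which every boundary point of every closed convex set is a support point. Take it as the state space of a lower semicontinuous convex program with finite value and a Banach space of controls. Local compactness can then be deleted from the criterion whenever the subspace is finite dimensional. We also show, with no set-theoretic assumption, that the semicontinuity and the dimension restriction are needed. For programs with arbitrary convex data and a fixed closed constraint cone in a barrelled normed space, a trivial recession cone always excludes a duality gap if and only if the dual cone is weak\* locally compact.

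**Keywords:** Convexity, Duality, Local Compactness, Supporting Hyperplanes.

## Introduction

A convex program with finite value, finitely many constraints and no abnormal multiplier has a solvable dual and no duality gap. For infinite dimensional constraints, Mitter [1, Theorems 5, 8, 9 and Corollary 2] adds a local compactness requirement to this recession condition. We ask how much of that requirement is needed.

For closed data it can disappear, even though the state space is infinite dimensional. Theorem 2 constructs an incomplete inner product space in which every nowhere dense convex set lies in a closed hyperplane. Theorem 4 deduces strong duality there for closed programs with finite value, Banach control space, and a recession cone that is a finite dimensional subspace. For data that need not be closed, Theorem 5 shows that local compactness is the exact condition on a closed constraint cone in a barrelled normed space.

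The construction assumes

$$\mathfrak c<\aleph_\omega\quad\text{or}\quad\mathfrak d=\mathfrak c. \tag{H}$$

This holds under the continuum hypothesis, under Martin's axiom, and whenever $2^{\aleph_0}=\aleph_n$ for a finite $n$. We do not know whether (H) can be removed.

## 1 Notation and Basic Definitions

All spaces are real. For a normed space $X$, the dual is $X^*$ and the closed unit ball is $B_X$. For $A\subset X$, the sets $A^+$, $A^-$ and $A^\perp$ consist of the $y\in X^*$ that are nonnegative, nonpositive and zero on $A$. The annihilator in $X$ of $M\subset X^*$ is ${}^\perp M$.

A *closed hyperplane* is a level set of a nonzero $y\in X^*$. A *support point* of $C$ is a point at which a nonzero $y\in X^*$ attains its maximum over $C$. The functional may be constant on $C$. The space is *barrelled* if each closed convex absorbing set is a neighborhood of $0$. In that case weak\* compact sets are norm bounded.

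Write $\omega=\{0,1,\dots\}$ and $\mathfrak c=2^{\aleph_0}$. Order the functions $\omega\to\omega$ by eventual domination. The least sizes of an unbounded family and of a cofinal family are $\mathfrak b$ and $\mathfrak d$. One has $\aleph_1\le\mathfrak b\le\mathfrak d\le\mathfrak c$, and Martin's axiom gives $\mathfrak b=\mathfrak c$ [2]. We call $\varphi:\omega\to\omega$ *expanding* if it is nondecreasing and $\varphi(m)>m$ for all $m$. Its $N$th iterate is $\varphi^N$.

We use one result from infinite combinatorics.

**Theorem 1 (Koszmider [3]).** *Let $|\Gamma|<\aleph_\omega$. There are finite-to-one maps $p_S:S\to\omega$, one for each countable $S\subset\Gamma$, such that any two agree at all but finitely many points of their common domain.*

## 2 A Space with Supporting Hyperplanes at All Boundary Points

**Definition 1.** A normed space has *property* (S) if each of its nowhere dense convex subsets lies in a closed hyperplane.

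Euclidean spaces have this property.

**Theorem 2.** *Assume* (H). *There is an inner product space of density $\mathfrak c$ with property* (S).

Fix a set $\Gamma$ of size $\mathfrak c$. A *block sequence* is a sequence $(b_n)_{n\ge1}$ of unit vectors in $\ell^2(\Gamma)$ with finite, pairwise disjoint supports. There are $\mathfrak c$ block sequences, so we can list them as $(b^\gamma_n)_{n\ge 1}$, $\gamma\in\Gamma$.

We shall find a subspace in which $x(\gamma)\ne0$ forces $\langle x,b_n^\gamma\rangle$ to be positive and not too small for infinitely many $n$. The difficulty is to preserve this under linear combinations, and the next two lemmas keep the generators from interfering with each other. The first uses an induction through non-dominated functions, as in Ketonen's construction of P-points [4]. Put $N_k=2k\cdot2^k$.

**Lemma 1.** *Let $\kappa\le\mathfrak d$. For $\alpha<\kappa$ let $p_\alpha:S_\alpha\to\omega$ be finite-to-one and let $\varphi_\alpha$ be expanding. There are integer intervals*

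$$I_k^\alpha=[a_k^\alpha,\varphi_\alpha^{N_k}(a_k^\alpha)),\qquad a_k^\alpha\ge k\ge1,$$

*pairwise disjoint for fixed $\alpha$, whose preimages $A_k^\alpha=p_\alpha^{-1}(I_k^\alpha)$ have the following property. For each $\alpha$ and each finite $G\subset\kappa\setminus\{\alpha\}$, infinitely many $k$ satisfy*

$$A_k^\alpha\cap A_l^\beta=\emptyset\qquad(\beta\in G,\ l\le k). \tag{1}$$

*Proof.* Call $k$ *good* for $(\alpha,G)$ if (1) holds. Suppose the intervals have been chosen for all indices below $\alpha$, and that the assertion holds among these indices. Write $p=p_\alpha$ and $\varphi=\varphi_\alpha$. We form two families of functions.

First, for finite $G\subset\alpha$, choose $w_G(k)$ greater than every value of $p$ on the finite set $S_\alpha\cap\bigcup_{\beta\in G,\,l\le k}A_l^\beta$.

Second, let $\beta<\alpha$ and let $G\subset\alpha\setminus\{\beta\}$ be finite. The sets $A_k^\beta$ are finite and pairwise disjoint, so only finitely many meet $p^{-1}[0,m)$. Hence there is a nondecreasing $h=h_{\beta,G}$ such that, for each $m$, some $k\ge m$ good for $(\beta,G)$ satisfies

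$$p(A_k^\beta\cap S_\alpha)\subset[m,h(m)). \tag{2}$$

For all $k_0\ge1$ and $m_0\ge0$, include in the second family the function $w$ that is zero below $k_0$ and satisfies

$$w(k_0)=m_0,\qquad w(l+1)=h(\varphi^{N_l}(w(l)))\quad(l\ge k_0).$$

Together the families have at most $|\alpha|+\aleph_0<\mathfrak d$ members. So some function $g$ exceeds each member infinitely often. Choose $a_k=a_k^\alpha\ge\max\{k,g(k)\}$ with $a_{k+1}\ge\varphi^{N_k}(a_k)$.

For finite $G\subset\alpha$, infinitely many $k$ have $a_k>w_G(k)$. These are good for $(\alpha,G)$.

For $(\beta,G)$ as in (2), infinitely many $l$ satisfy $a_{l+1}\ge h(\varphi^{N_l}(a_l))$. Indeed, if this failed for all $l\ge k_0$, induction would give $a_l\le w(l)$ for all $l\ge k_0$, where $w$ starts from $m_0=a_{k_0}$. For each such $l$, apply (2) with $m=\varphi^{N_l}(a_l)$. The interval $[m,h(m))$ lies between $I_l^\alpha$ and $I_{l+1}^\alpha$, so the resulting $k\ge m$ is good for $(\beta,G\cup\{\alpha\})$.

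This completes the step. Each instance of the assertion involves finitely many indices, so it persists at limit stages. ■

For $i\in\Gamma$, let $S_i$ be the smallest set that contains $i$ and contains the supports of all $b_n^\gamma$ whenever it contains $\gamma$. It is countably infinite. Enumerate it as $\gamma(i,1),\gamma(i,2),\dots$.

**Lemma 2.** *Assume* (H). *For each $i\in\Gamma$ there are an integer $k_i\ge1$ and vectors $z(i,k,r,s)$, defined for $k\ge k_i$, $1\le r\le k$ and $s=\pm1$, with the following properties.*

*(a) $z(i,k,r,s)=b_n^{\gamma(i,r)}$ for some $n\ge k$.*

*(b) For fixed $i$ these vectors have pairwise disjoint supports.*

*(c) Let $B(i,k)$ be the union of their supports over $r$ and $s$, empty for $k<k_i$. For each finite $G\subset\Gamma\setminus\{i\}$, infinitely many $k$ satisfy*

$$B(i,k)\cap B(j,l)=\emptyset\qquad(j\in G,\ l\le k).$$

*Proof.* We distinguish Case I, where $\mathfrak d=\mathfrak c$, from Case II, where $\mathfrak d<\mathfrak c<\aleph_\omega$. Let $p_i:S_i\to\omega$ be any injection in Case I, and the map of Theorem 1 in Case II.

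Only finitely many terms of a block sequence have support meeting a given finite set. So there is an expanding $\psi_i$ such that, whenever $1\le r\le m$, some $n\ge m$ satisfies

$$p_i\big(\operatorname{supp}b_n^{\gamma(i,r)}\big)\subset[m,\psi_i(m)). \tag{3}$$

In Case I, identify $\Gamma$ with the cardinal $\mathfrak d$, put $\alpha(i)=i$ and $\varphi_i=\psi_i$, and apply Lemma 1 to the maps $p_i$. In Case II, take a cofinal family $(\varphi_\alpha)_{\alpha<\mathfrak d}$ of expanding functions and apply Lemma 1 with every map equal to the identity of $\omega$. Then choose $\alpha(i)$ so that $\varphi_{\alpha(i)}$ eventually dominates $\psi_i$. In both cases choose $k_i$ with $\varphi_{\alpha(i)}(m)\ge\psi_i(m)$ for $m\ge k_i$.

Each $I_k^\alpha$ consists of $N_k$ consecutive intervals $[m,\varphi_\alpha(m))$ with $m\ge k$. Label these bijectively by the triples

$$(\sigma,r,s)\in\{0,1\}^k\times\{1,\dots,k\}\times\{\pm1\}.$$

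Choose distinct binary sequences $t_i$, $i\in\Gamma$, and write $t_i|k$ for the first $k$ terms. For $k\ge k_i$, (3) gives a vector $z(i,k,r,s)$ as in (a) whose support is mapped by $p_i$ into the subinterval of $I_k^{\alpha(i)}$ labelled $(t_i|k,r,s)$. These subintervals are disjoint, which gives (b).

In Case I, (c) follows from (1), since $B(i,k)\subset A_k^i$.

In Case II, consider the infinitely many $k$ that are good for $\alpha(i)$ and the set $\{\alpha(j):j\in G\}\setminus\{\alpha(i)\}$. For all large $k$ and every $j\in G$, we have $t_i|k\ne t_j|k$, and $p_i=p_j$ on $B(i,k)\cap S_j$. Suppose that $\xi\in B(i,k)\cap B(j,l)$ for such a $k$, with $j\in G$ and $l\le k$. Then

$$p_i(\xi)=p_j(\xi)\in I_k^{\alpha(i)}\cap I_l^{\alpha(j)}.$$

Goodness forces $\alpha(j)=\alpha(i)$, and hence $l=k$. The label of the subinterval containing $p_i(\xi)$ then begins with both $t_i|k$ and $t_j|k$, a contradiction. ■

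Let $(e_i)$ be the unit vector basis of $\ell^2(\Gamma)$, and define

$$x_i=c_ie_i+\sum_{k\ge k_i}\frac1{k!}\sum_{r=1}^k\sum_{s=\pm1}s\,z(i,k,r,s),\qquad X=\operatorname{span}\{x_i:i\in\Gamma\}.$$

The $k$th term of the series has norm $\sqrt{2k}/k!$. We choose $c_i\in\{0,1\}$ so that $x_i(i)\ne0$. The support of $x_i$ lies in $S_i$.

**Lemma 3.** *If $x\in X$ and $x(\gamma)\ne0$, then $\limsup_n n!\,\langle x,b_n^\gamma\rangle>0$.*

*Proof.* Write $x=\lambda_ix_i+\sum_{j\in G}\lambda_jx_j$, with $G$ finite, $i\notin G$ and $\lambda_ix_i(\gamma)\ne0$. Then $\gamma=\gamma(i,r)$ for some $r$. Let $s$ be the sign of $\lambda_i$.

Take $k\ge\max\{k_i,r\}$ as in Lemma 2(c), so large that $B(i,k)$ misses $G\cup\{i\}$. Put $z=z(i,k,r,s)$. Then $\langle x_i,z\rangle=s/k!$, whereas for $j\in G$

$$|\langle x_j,z\rangle|\le\sum_{l>k}\frac{\sqrt{2l}}{l!}\le\frac{2\sqrt2}{k!\sqrt{k+1}}.$$

Thus $k!\langle x,z\rangle\ge|\lambda_i|/2$ for infinitely many $k$. Since $z=b_n^\gamma$ with $n\ge k$, the lemma follows. ■

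*Proof of Theorem 2.* No coordinate vanishes identically on $X$. The countable supports of the members of a dense subset must therefore cover $\Gamma$, so $X$ has density $\mathfrak c$.

Suppose $C\subset X$ is convex, nowhere dense, and contained in no closed hyperplane. After a translation $0\in C$. Let $Z$ be the closure of $X$ in $\ell^2(\Gamma)$. Then $\operatorname{span}C$ is dense in $Z$, and the closure $\overline C$ of $C$ in $Z$ has empty interior in $Z$.

We claim that for each finite $\Delta\subset\Gamma$ and $\varepsilon>0$ there is a unit vector $v\in Z$ with

$$\|v1_\Delta\|\le\varepsilon,\qquad \langle x,v\rangle\le\varepsilon\quad(x\in C). \tag{4}$$

For $\gamma\in\Delta$, choose $w_\gamma\in\operatorname{span}C$ within $\varepsilon/(2|\Delta|)$ of the orthogonal projection of $e_\gamma$ onto $Z$. Choose finitely many linearly independent points of $C$ whose span $E$ contains all $w_\gamma$. Together with $0$ they are the vertices of a simplex in $E$, so $c+\rho B_E\subset C$ for some $c\in E$ and $\rho>0$.

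For $\eta>0$, there is a point of $Z\setminus\overline C$ within $\eta$ of $c$. Separating it from $\overline C$ gives a unit vector $v\in Z$ with

$$\langle x,v\rangle\le\langle c,v\rangle+\eta\qquad(x\in C).$$

Applying this on $c+\rho B_E$ gives $|\langle w,v\rangle|\le\eta\|w\|/\rho$ for $w\in E$. Taking $w=c$ and $w=w_\gamma$, we obtain (4) when $\eta$ is small.

Let $\varepsilon<1/2$. The restriction of $v$ to a suitable finite set outside $\Delta$ is within $2\varepsilon$ of $v$. Its normalization $b$ is within $4\varepsilon$ of $v$, so

$$\langle x,b\rangle\le\varepsilon(1+4\|x\|)\qquad(x\in C).$$

Choose such vectors $b_n$ recursively, with $\varepsilon=1/(n+2)!$ and with $\Delta$ the union of the earlier supports. They form a block sequence, say $(b_n^\gamma)$, and $\limsup_n n!\langle x,b^\gamma_n\rangle\le0$ for all $x\in C$. By Lemma 3, $C\subset\{x\in X:x(\gamma)=0\}$. This set is a closed hyperplane because $x_\gamma(\gamma)\ne0$, a contradiction. ■

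**Proposition 1.** *Let $X$ be any normed space with property* (S).

*(1) Every boundary point of a closed convex set is a support point. In particular $X$ is barrelled.*

*(2) Every weak\* closed convex subset of $X^*$ that contains no half-line is weak\* compact.*

*(3) Every nonzero closed subspace of finite codimension has property* (S).

*(4) If $X$ is infinite dimensional, its density is at least $\mathfrak b$.*

*Proof.* (1) If the set has interior, use the Hahn–Banach theorem. Otherwise a hyperplane containing it supports it at every point. An absorbing set cannot be supported at $0$, so $X$ is barrelled.

(2) Translate the set $Y$ so that $0\in Y$, and let $C=\{x:\sup_{y\in Y}\langle x,y\rangle\le1\}$. By the bipolar theorem $C^-\subset Y$, so $C^-=\{0\}$. By (1), $C$ is a neighborhood of $0$. Its polar $Y$ is therefore compact.

(3) Write $X=W\oplus E$ with $\dim E<\infty$. If $C\neq\emptyset$ is convex and nowhere dense in $W$, then $C+E$ is nowhere dense in $X$. A nonzero functional constant on $C+E$ vanishes on $E$, and so is nonzero on $W$.

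(4) We use the bounding argument of Saxon and Sánchez Ruiz [5]. The Josefson–Nissenzweig theorem [6], applied to the completion, gives a weak\* null sequence $(y_n)$ of unit functionals. If $T$ is dense and $|T|<\mathfrak b$, there is a subsequence with $\sup_k k|\langle x,y_{n_k}\rangle|<\infty$ for every $x\in T$. The closed symmetric convex set $\{x:k|\langle x,y_{n_k}\rangle|\le1\text{ for all }k\}$ has empty interior, and its span contains $T$. This contradicts (S). ■

**Remark.** The space of Theorem 2 is incomplete, since the positive cone of an infinite dimensional $\ell^2$ space violates (S). Its behavior contrasts with that of incomplete separable normed spaces, which contain bounded closed convex sets with no support points [7].

Property (S) passes to quotients, so by (4) it excludes infinite dimensional separable quotients. Barrelled spaces without such quotients were constructed in [8], and a recent preprint [9] obtains the consistency of Banach examples. Those results concern subspaces, whereas the recession condition requires control of one-sided inequalities. We do not use them.

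## 3 Duality with and without Local Compactness

### 3.1 Introduction

The standard duality theorems assume a core condition, or a relative core condition with closed affine hull [10, 11]. The recession condition alone is effective for finitely many constraints [12]. Local compactness of polars, on which [1] rests, is studied in [13] through compactly epi-Lipschitzian sets. Mordukhovich and Nam [14] work in Banach spaces with the weaker sequential normal compactness, and Liu, Lü, Zhang and Zhang [15] use finite codimensionality. Each of these approaches imposes a condition on the program or its constraint set. Property (S) concerns only the state space.

Consider first the cone-constrained program of [1]. Let $U,X$ be normed spaces, and order $X$ by a nonempty closed convex cone $Q$. Let $C\subset U$, $f:C\to\mathbb R$ and $g:C\to X$ be convex, the last with respect to this order. Put

$$P_0=\inf\{f(u):u\in C,\ g(u)\le0\},\qquad D_0=\sup_{y\in Q^+}\inf_{u\in C}\,[f(u)+\langle g(u),y\rangle]. \tag{5}$$

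The nonzero elements of $Q^+\cap g(C)^+$ are the *abnormal multipliers*.

**Theorem 3.** *Let $X$ have property* (S), *let $U$ be a Banach space, and let $P_0$ be finite. Assume that $\{(u,x,r):u\in C,\ g(u)\le x,\ f(u)\le r\}$ is closed. If there is no abnormal multiplier, then $P_0=D_0$ and $D_0$ is attained.*

*Proof.* Apply Theorem 4 below with $L=0$, $x_0=0$, and $F$ the function whose epigraph is the given closed set. Here $M=-(Q^+\cap g(C)^+)$. ■

Thus, under (H), the Fritz John alternative holds for all such closed programs in one infinite dimensional space, whatever the cone. This includes $Q=\{0\}$, which is not sequentially normally compact.

### 3.2 Problem Formulation

Let $L:U\to X$ be bounded and linear, let $x_0\in X$, and let $F:U\times X\to(-\infty,+\infty]$ be convex. Following [1], set

$$P(x)=\inf_uF(u,Lu+x),\qquad P_0=P(x_0),\qquad D_0=\sup_{y\in X^*}[\langle x_0,y\rangle-F^*(-L^*y,y)].$$

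Then $D_0=P^{**}(x_0)$. If $P_0$ is finite and $\partial P(x_0)\ne\emptyset$, there is no gap and $\partial P(x_0)$ is the dual solution set. Define

$$M=(\operatorname{dom}P-x_0)^-.$$

For proper lower semicontinuous $F$, the recession function $(F^*)_\infty$ is the support function of $\operatorname{dom}F$. Hence

$$M=\{y:(F^*)_\infty(-L^*y,y)\le\langle x_0,y\rangle\}.$$

This is the recession cone that [1, Theorems 8 and 9] require to be a subspace.

### 3.3 Duality Theorems and Their Limits

**Theorem 4.** *Let $X$ have property* (S), *let $U$ be a Banach space, let $F$ be convex and lower semicontinuous, and let $P_0$ be finite. Suppose $M$ is a finite dimensional subspace, and put $W={}^\perp M$. Then:*

*(1) $\operatorname{aff}\operatorname{dom}P=x_0+W$, and $P$ is continuous at $x_0$ relative to this set.*

*(2) $P_0=D_0$, and the dual solutions form the nonempty set $\partial P(x_0)$.*

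*Proof.* Choose $u_0$ with $F(u_0,Lu_0+x_0)<\infty$, and let $r$ exceed this value. The set

$$R=\{(u,x):\|u\|\le1,\ F(u_0+u,L(u_0+u)+x_0+x)\le r\}$$

is closed and convex, and contains $0$. Let $A$ be its projection on $X$. By convexity, $A$ and $\operatorname{dom}P-x_0$ generate the same cone. The closure of that cone is $W$, by the bipolar theorem. Thus $0$ is not a support point of $\overline A$ in $W$, and Proposition 1 gives $\delta B_W\subset\overline A$ for some $\delta>0$.

We remove the closure by the series argument of the Robinson–Ursescu theorem (see [11]). Let $x\in(\delta/2)B_W$. Choose $\xi_n\in A$ recursively so that

$$\Big\|x-\sum_{k\le n}2^{-k}\xi_k\Big\|\le2^{-n-1}\delta.$$

This is possible because $2^n$ times the previous remainder lies in $\delta B_W$. Choose $u_k$ with $(u_k,\xi_k)\in R$. The partial sums of $\sum_{k\ge1}2^{-k}(u_k,\xi_k)$ lie in $R$. Since $U$ is complete, they converge to a point $(u,x)$. Hence $x\in A$.

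So $P\le r$ on $x_0+(\delta/2)B_W$, while $\operatorname{dom}P\subset x_0+W$. Since $P$ is convex and finite at $x_0$, (1) follows. The restriction of $P$ to $x_0+W$ then has a subgradient at $x_0$. Any Hahn–Banach extension of it belongs to $\partial P(x_0)$, which proves (2). ■

The bound on $\dim M$ cannot be omitted in any infinite dimensional normed space, as an example of a familiar kind shows.

**Proposition 2.** *Let $W$ be a closed, separable, infinite dimensional subspace of a normed space $X$. There is a lower semicontinuous convex program with $U=\mathbb R^2$, $M=W^\perp$, $P_0=0$ and $D_0=-1$.*

*Proof.* Take a discontinuous linear functional on $W$. Choose a sequence $(w_m)$ in its kernel that is dense in $W$, and choose $d\in W$ outside the kernel. Let $y_n\in X^*$ vanish on $w_1,\dots,w_n$ and satisfy $\langle d,y_n\rangle=n$. Take $L=0$ and $x_0=0$. Put $F((\theta,s),x)=-\theta$ if

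$$0\le\theta\le1,\qquad x\in W,\qquad\langle x+\theta d,y_n\rangle\le s\quad\text{for all }n,$$

and $F=+\infty$ otherwise.

The domain of $P$ lies in $W$ and contains every $w_m$, so $M=W^\perp$. At $x=0$ the constraints force $\theta=0$, so $P_0=0$. Finally $P\ge-1$ and $P(w_m-d)=-1$, and the points $w_m-d$ accumulate at $0$. Hence $D_0=-1$. ■

Without closedness, local compactness is necessary in the following sense. The theorem applies to every Banach space and to the space of Theorem 2.

**Theorem 5.** *Let $Q$ be a nonempty closed convex cone in a barrelled normed space $X$. The following are equivalent:*

*(1) $Q^+$ is weak\* locally compact.*

*(2) Every convex program (5) with finite value and no abnormal multiplier has $P_0=D_0$, with $D_0$ attained.*

*(3) Every such program has $P_0=D_0$.*

*Proof.* (1) ⇒ (2). This is the known direction [1], and we include a short argument. For some finite $T\subset X$, the set

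$$Y_T=\{y\in Q^+:|\langle t,y\rangle|\le1\text{ for }t\in T\}$$

is weak\* compact. Each nonzero member of $Q^+$ is a positive multiple of a point in the compact, norm bounded set $\{y\in Y_T:\max_{t\in T}|\langle t,y\rangle|=1\}$. Each such $y$ is negative somewhere on $g(C)$. By compactness there are $u_1,\dots,u_m\in C$ and $\eta>0$ with

$$\min_j\langle g(u_j),y\rangle\le-\eta\|y\|\qquad(y\in Q^+).$$

By separation, the closed convex set $\operatorname{co}\{g(u_j)\}+Q$ contains $\eta B_X$. On this ball the value function $P(x)=\inf\{f(u):u\in C,\ g(u)\le x\}$ is at most $\max_jf(u_j)$. It is therefore continuous and subdifferentiable at $0$.

(2) ⇒ (3) is immediate.

(3) ⇒ (1). Suppose (1) fails. Then $Q+\operatorname{span}T\ne X$ for every finite $T$. Otherwise the closed convex set $Q+\operatorname{co}(T\cup-T\cup\{0\})$ would be absorbing, hence a neighborhood of $0$. The set $Y_T$ and its multiples would then be compact, giving (1).

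We construct a dense convex cone $K$ with $Q\subset K\ne X$, adapting Klee's lexicographic example of a ubiquitous convex set [16]. Choose a family $(v_\xi)_{\xi<\kappa}$, with the cardinal $\kappa$ least possible, such that $Q+\operatorname{span}\{v_\xi:\xi<\kappa\}=X$. Then $\kappa$ is infinite. For $\alpha<\kappa$ put

$$Q_\alpha=Q+\operatorname{span}\{v_\xi:\xi<\alpha\},\qquad V_\alpha=Q_\alpha\cap-Q_\alpha.$$

The $V_\alpha$ are increasing proper subspaces with union $X$.

For $\alpha>0$ let $V_{<\alpha}=\bigcup_{\beta<\alpha}V_\beta$. The image of $Q\cap V_\alpha$ in $V_\alpha/V_{<\alpha}$ contains no line. Indeed, if $q,q'\in Q$ and $q+q'\in V_\beta$, then $-q=q'-(q+q')\in Q_\beta$, so $q\in V_\beta$. By Zorn's lemma this image is contained in the positive cone of a total vector space order on $V_\alpha/V_{<\alpha}$.

Let $K$ consist of $V_0$ and of those $x\in V_\alpha\setminus V_{<\alpha}$, $\alpha>0$, whose class is positive. Then $K$ is a convex cone containing $Q$, with $K\cup-K=X$ and $K\cap-K=V_0\ne X$. Given $x\in V_\alpha$, choose $z\in K\setminus V_\alpha$. Then $x+\varepsilon z\in K$ for every $\varepsilon>0$, so $K$ is dense.

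Choose $d\notin K$, and in (5) take

$$U=X\times\mathbb R,\qquad C=K\times[0,1],\qquad f(z,\theta)=-\theta,\qquad g(z,\theta)=z-\theta d.$$

Feasibility gives $\theta d\in K+Q=K$, so $\theta=0$ and $P_0=0$. Since $K$ is a dense cone, every nonzero $y\in X^*$ is unbounded below on $K$. Thus there is no abnormal multiplier, and only $y=0$ contributes to the dual problem. Hence $D_0=-1$, and (3) fails. ■
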